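\documentclass[prx,onecolumn,amsmath,amssymb,aps,nofootinbib]{revtex4-2}
\usepackage{amsthm,braket,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\gQ}{\mathcal{Q}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gN}{\mathcal{N}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}
\title{Universality of Constant-Depth Many-body Projected Ensembles\\ up to a Pauli Frame}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Many-body Projected Ensemble (MPE) is obtained by measuring part of one wave function once. MPEs can approximate every distribution of pure states, but the known construction uses a deep circuit. We prove that, given enough ancillas, an absolute constant depth suffices up to a Pauli frame. For every distribution over $n$-qubit pure states and every $\varepsilon>0$, there is a constant-depth nearest-neighbor circuit on a square lattice whose MPE is within 1-Wasserstein distance $\varepsilon$ of the target after a Pauli correction computed from the outcome. No outcome is discarded, and Pauli-invariant targets need no correction. In particular, every quantum state can be approximately prepared in constant depth with a single round of measurement. The number of ancillas is doubly exponential in $n$, which is unavoidable for general distributions. For the states of IQP circuits made of $T$, controlled-$S$ and $CCZ$ gates, $\poly(n,1/\varepsilon)$ ancillas suffice.
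\end{abstract}
\maketitle

\section{Introduction}

Generative models for quantum data must reproduce a distribution of states, and not only its average density matrix. The Many-body Projected Ensemble (MPE)~\cite{choi,cotler} is a simple mechanism for this task: one prepares a wave function, measures an ancillary part, and keeps the remaining state. Tran, Chinzei, Endo and Oshima~\cite{tran} proved that MPEs approximate every distribution of $n$-qubit pure states. Their circuit applies one controlled unitary for each point of a covering net, and they leave the reduction of its resources open.

Much of the appeal of projected ensembles is that measurement can produce complex states after little coherent evolution. It is therefore natural to ask whether universality survives at constant depth. There is one evident obstruction. The average of an MPE is a marginal of the wave function, so at constant depth it has no long-range correlations. This obstruction disappears if each sample may carry a known Pauli operator, as in teleportation. We ask whether any other obstruction remains.

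Even for a single target state, this asks what a shallow circuit can prepare with \emph{one} round of measurement. One round is known to suffice for special families, such as stabilizer states, certain topological orders and certain matrix product states~\cite{piroli,tvv,sahay}. Arbitrary states can be obtained by postselecting an exponentially unlikely outcome~\cite{td}, or with a constant number of adaptive rounds~\cite{rosenthal,zi,cao}. The collapse theorem of Grewal and Parham~\cite{gp}, applied to these constructions, gives three rounds for approximate preparation. This is the smallest number known to us. Buhrman et al.~\cite{bfln} asked how the power of one round compares with that of several.

In this study, we prove that one round suffices for every state and every distribution of states when the number of ancillas is unrestricted. The wave function consists of Bell pairs on a square lattice, followed by unitaries on sites of bounded size. The price is width: the multi-round constructions use $2^{O(n)}$ qubits and parity feedback, whereas ours uses doubly exponentially many qubits and a nonlinear decoder. We also give a polynomial-size construction for Instantaneous Quantum Polynomial (IQP) states of degree three.

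Several ingredients come from earlier work. Our switch networks are multi-output span programs~\cite{kw}. Steering teleported qubits with classical bits is the garden-hose idea~\cite{bfss,speelman}, recently used for depth reduction in Refs.~\cite{fs,gp}. Our threshold network is a ramp secret-sharing scheme built from a random code~\cite{chen}. We also use postselected IQP circuits~\cite{bjs}, parity encoding (compare Ref.~\cite{gp}), the double cover of a signed graph~\cite{zaslavsky}, and the valence-bond picture of teleportation~\cite{gc,vc}. Randomized encodings~\cite{aik} are a classical precedent. The new step is to make a single success event steer all $n$ output qubits, although each measurement outcome can control only a bounded number of gates.

\section{Preliminaries and Problem Formulation}

\subsection{Distance between distributions}

We write $d(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. The 1-Wasserstein distance $W_1$ between two distributions of states is the infimum of the expected value of $d$ over their couplings. It is at most their total variation distance and at least the trace distance between their averages. The \emph{Pauli twirl} of a distribution applies an independent, uniformly random Pauli operator to each sample. Twirling does not increase $W_1$. A distribution is \emph{Pauli invariant} if it equals its twirl.

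\subsection{Shallow Many-body Projected Ensembles}

\begin{definition}[Shallow Generator]
A shallow generator of site size $\kappa$ is a state $\ket{\Phi}=\bigl(\bigotimes_j U_j\bigr)\ket{\mathrm{Bell}}$ on a finite square lattice with at most $\kappa$ qubits per site. Here $U_j$ acts on site $j$, and $\ket{\mathrm{Bell}}$ is a product of qubits in $\ket0$ and Bell pairs joining adjacent sites. A chosen list of $n$ qubits forms the system $M$, and the others form the ancilla system $A$.
\end{definition}

Replacing each site by a square patch of qubits shows that $\ket\Phi$ is prepared by a nearest-neighbor circuit whose depth depends only on $\kappa$. Measuring $A$ in the computational basis gives the MPE $\{(p(z_A),\ket{\phi(z_A)}_M)\}$. A \emph{decoder} assigns a Pauli operator $P(z_A)$ to each outcome, and the \emph{decoded ensemble} is $\{(p(z_A),P(z_A)\ket{\phi(z_A)})\}$.

\subsection{Switch networks and two-stage protocols}

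We design generators through linear systems over $\F$. The size of a system is its number of variables and equations.

\begin{definition}[Switch Network]
A switch network on an input string $z$ is a homogeneous linear system over $\F$ with two disjoint lists of distinguished variables, called terminals and switches. Each switch carries a literal $z_j$ or $\neg z_j$. On input $z$, a switch is pinned to $0$ if its literal is $0$ and is left free otherwise. We write $\gS(z)$ for the space of terminal values of the resulting solutions.

The network is read-$k$ if each input bit labels at most $k$ switches. A network with $L$ terminals signals $c\in\{0,1\}^L$ at $z$ if
\[
\gS(z)=\{v\in\F^L:\ v_i=0\text{ whenever }c_i=0\}.
\]
\end{definition}

When the variables of a system are qubits, \emph{measuring the system} means measuring, for each equation, the product of $Z$ over its variables. The outcomes form the \emph{syndrome}.

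\begin{definition}[Two-Stage Protocol]
A first stage starts the variables of a linear system in $\ket+$, applies fixed single-qubit $Z$ rotations, and measures the system. It then measures every variable in the $X$ basis, except for designated outputs. Its record $z$ lists all outcomes, and $\ket{\chi_z}$ is the state left on the outputs.

A two-stage protocol is a first stage together with a switch network on $z$. The terminals are the first-stage outputs, called incoming, and further variables, called outgoing. The protocol has degree $\Delta$ if the network is read-$\Delta$ and, in the first stage, each equation has at most $\Delta$ variables and each variable occurs in at most $\Delta$ equations.
\end{definition}

Throughout, ``bounded'' means bounded by an absolute constant.

\subsection{Problem Formulation}

We seek one site size $\kappa$ such that decoded ensembles approximate every Borel distribution $\gQ_t$ of $n$-qubit pure states, for every $n$ and every accuracy. The lattice size, the unitaries $U_j$ and the positions of the output qubits may depend on the target and the accuracy. This is a question of expressivity, and we do not address training.

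\section{Main Result: Constant-Depth Universality Theorem}

The construction has three steps.
\begin{enumerate}
\item \textbf{Signaling with bounded reads} (Sec.~\ref{sec:signal}). A network that reads each random bit once can signal a threshold of those bits at arbitrarily many terminals. Its double cover signals the bit-flip errors of a measured cat state.
\item \textbf{Heralded trials} (Sec.~\ref{sec:trial}). A first stage prepares a target state with small probability, and a bounded-read network signals its success at $n$ terminals.
\item \textbf{Selection on the lattice} (Sec.~\ref{sec:lattice}). Many trials run in parallel, and the signals route the first successful one to $M$.
\end{enumerate}
A signaled bit never becomes readable at a terminal. It only determines which linear map is applied up to a random Pauli operator, so causality is respected.

\begin{theorem}[Constant-Depth Universality]\label{thm:main}
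There is an absolute constant $\kappa$ such that the following holds for every $n$, every distribution $\gQ_t$ over $n$-qubit pure states, and every $\varepsilon\in(0,1/2]$.
\begin{enumerate}
\item[(a)] Some shallow generator of site size $\kappa$ has a decoded ensemble within $W_1$ distance $\varepsilon$ of $\gQ_t$. Given the description of the construction, the decoder runs in time polynomial in the number of sites.
\item[(b)] If $\gQ_t$ is Pauli invariant, the generator can be chosen so that its MPE is within $\varepsilon$ of $\gQ_t$ without any decoder.
\end{enumerate}
The number of sites is at most $\exp\bigl(2^{O(n)}\polylog(1/\varepsilon)\bigr)$. If $\gQ_t$ is supported on $K$ states, each prepared from $\ket+^{\otimes n}$ by at most $G$ gates from $\{H,T,CZ\}$, it is at most $\poly(K)\exp\bigl(\poly(n,G,\log(1/\varepsilon))\bigr)$.
\end{theorem}

For a point mass, part (a) prepares any given state with expected trace distance at most $\varepsilon$, using constant depth, one round of measurement and one layer of Pauli gates.

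\begin{proof}
We use Lemmas~\ref{lem:calculus}, \ref{lem:threshold}, \ref{lem:trial} and \ref{lem:lattice} below. Put $\xi=\varepsilon/8$.

\emph{Discretization.} By the covering argument of Ref.~\cite{tran}, $\gQ_t$ is within $\xi/2$ of an ensemble of $K\le\exp(O(2^n\log(1/\xi)))$ states. By gate synthesis and the Solovay--Kitaev theorem~\cite{nc}, each of these is within $\xi/2$ of a state prepared by $G\le2^{O(n)}\polylog(1/\xi)$ gates from $\{H,T,CZ\}$. We obtain $\gQ=\{(q_k,\ket{\psi_k})\}_{k=1}^K$ with $q_k>0$ and $W_1(\gQ_t,\gQ)\le\xi$. If $\gQ_t$ already has this form, take $\gQ=\gQ_t$.

\emph{Trials.} Let $p_0$ be the smallest of the success bounds that Lemma~\ref{lem:trial} gives for the states $\ket{\psi_k}$, and put $J=\lceil p_0^{-1}\ln(1/\xi)\rceil$. For each $k$, run $J$ independent trials with $\eta=\xi/(KJ)$. This choice is not circular, because $p_0$ does not depend on $\eta$. Let $c^{k,j}\in\{0,1\}^n$ be the herald of trial $(k,j)$.

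\emph{Choice of the label.} A first-stage equation containing one fresh variable yields a fair coin. Take $N_0$ such coins for each $k$, and let $\lambda_k=1$ if at least $t_k$ of them are $1$. Choose $t_k$ so that $\Pr[\lambda_k=1]$ is within $N_0^{-1/2}$ of $q_k/(q_k+\dots+q_K)$, with $t_K=0$. Let $k^*$ be the first $k$ with $\lambda_k=1$. For $N_0\ge(K/\xi)^2$, its law is within $\xi$ of $(q_k)$ in total variation. For a sufficiently large $N_0=\poly(nJK/\xi)$, Lemma~\ref{lem:threshold} signals $nJ$ copies of each $\lambda_k$, with total failure probability at most $\xi$.

\emph{Selection.} Order the trials lexicographically. By Lemma~\ref{lem:calculus}, a bounded-read network signals all the bits $\lambda_k c^{k,j}_i$, except with probability $2\xi$. For each $i$, a chain of selectors sets outgoing terminal $i$ equal to output $i$ of the first trial with $\lambda_kc^{k,j}_i=1$, or to $0$ if there is none. Each of these bits controls one selector. Substitution therefore gives a protocol of bounded degree, which Lemma~\ref{lem:lattice} turns into a generator of bounded site size.

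\emph{Error.} The trials are independent of $k^*$. The probability that all $c^{k^*,j}$ vanish is at most $(1-p_0)^J\le\xi$. The probability that a first nonzero one exists and differs from $1^n$ is at most $\xi$, by Lemma~\ref{lem:trial}(ii).

Thus, except with probability $4\xi$, $\gS(z)$ is the graph of the map that selects all $n$ outputs of one successful trial for $\ket{\psi_{k^*}}$. The state $\ket{\chi_z}$ is a product over trials, so Eq.~\eqref{eq:kraus} leaves the output of that trial on $M$, up to a known Pauli operator. The decoder removes this operator and the one in Lemma~\ref{lem:trial}(iii). The result is within $\xi$ of $\ket{\psi_{k^*}}$. Adding the errors of the label and of the discretization gives $W_1\le7\xi\le\varepsilon$. The number of sites is $\poly(n,2^G,K,J,1/\xi)$, which gives both size bounds.

\emph{Part (b).} Next to each output qubit, add two ancillas in $\ket+$ that control $X$ and $Z$ on it. The new MPE is the twirl of the old MPE, which is also the twirl of the decoded ensemble. It is therefore within $\varepsilon$ of the twirl of $\gQ_t$, which is $\gQ_t$.
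\end{proof}

The next proposition, proved by standard arguments in Appendix~\ref{app:limits}, shows that three features of the theorem are necessary.

\begin{proposition}[Necessary Resources]\label{prop:limits}
Fix any site size $\kappa$ and let $n$ be sufficiently large.
\begin{enumerate}
\item[(a)] Without a decoder, every MPE of a shallow generator is at distance at least $1/6$ from the point mass on the GHZ state.
\item[(b)] If the lattice is a chain, some point mass is at distance at least $1/\sqrt2$ from every decoded ensemble.
\item[(c)] Some Pauli-invariant target requires $2^{\Omega(2^n)}$ sites at error $1/32$, with any decoder.
\end{enumerate}
\end{proposition}

\subsection{Signaling with Bounded Reads}\label{sec:signal}

Networks placed side by side signal the concatenation of their strings, and their reads of each input bit add up. We also need the following operations.

\begin{lemma}[Network Calculus]\label{lem:calculus}
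\leavevmode
\begin{enumerate}
\item[(a)] There is a read-$2$ network, the selector, that on input $c\in\{0,1\}$ imposes exactly the constraint $v=w_c$ on three terminals $v,w_0,w_1$.
\item[(b)] Any conjunction of literals of distinct bits is signaled by a read-once network. Any parity or negated parity is signaled by a read-$4$ network. Both have linear size.
\item[(c)] Let $\gN$ be read-$k$ with $L$ terminals, and let $\gN'$ be read-$k'$ on $L$ input bits, with spaces $\gS'(c)$. There is a read-$2kk'$ network of polynomial size whose space at $z$ is $\gS'(c)$ whenever $\gN$ signals $c$ at $z$.
\item[(d)] With a polynomial increase in size, and no change in reads or spaces, any network can be made sparse: each equation has at most three variables, and each variable occurs in at most three equations.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Impose $v+w_0+u_0=0$ and $v+w_1+u_1=0$, where the switches $u_0,u_1$ carry $c,\neg c$.

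(b) For a conjunction, set the terminal equal to one switch per literal. For a parity, start with two \emph{rails}, the first fixed to $0$ and the second unconstrained. For each input bit, use two selectors to exchange the rails when that bit is $1$. At the end, the first rail is unconstrained exactly when the parity is odd, and the second exactly when it is even. Take the appropriate one as the terminal.

(c) We first negate $\gN$. Let $W$ be the space of (switch, terminal) values of its solutions when nothing is pinned, and let $F$ be the set of switches left free at $z$. A vector $v'$ is orthogonal to $\gS(z)$ if and only if
\[
(0,v')\in\bigl(W\cap(\F^{F}\times\F^L)\bigr)^\perp=W^\perp+(\F^{F^c}\times\{0\}).
\]
This says that $(u',v')\in W^\perp$ for some $u'$ vanishing on $F$. Hence a system defining $W^\perp$, with all literals negated, is a read-$k$ network with space $\gS(z)^\perp$. It signals $\neg c$ whenever $\gN$ signals $c$.

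Take $k'$ copies of $\gN$ and $k'$ copies of its negation. Remove the literal from each switch of $\gN'$, and set that variable equal to an unused terminal signaling the literal. Signaled spaces are products over their terminals, so this imposes exactly the pinning prescribed by $c$.

(d) Split long equations using partial sums. Replace each frequently used variable by a chain of equal copies, one of which keeps its role as a switch or terminal.
\end{proof}

\begin{lemma}[Many Copies of a Threshold]\label{lem:threshold}
There is an absolute constant $C_0$ with the following property. Let $L\ge1$, $\eta\in(0,1)$, $N\ge C_0(L/\eta)^3$ and $t\in\{0,\dots,N+1\}$. Some read-once network of size $O(N)$ signals $1^L$ if $|z|\ge t$ and $0^L$ otherwise, for all but a fraction $\eta$ of $z\in\{0,1\}^N$. Here $|z|$ is the Hamming weight.
\end{lemma}

\begin{proof}
Choose $B\in\F^{t\times N}$ and $C\in\F^{t\times L}$ uniformly at random. Use the system $Bu+Cv=0$, where switch $u_l$ carries $z_l$ and $v$ is the vector of terminals. Put $\ell=\lceil\log_2N\rceil$ and fix $z$.

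If $|z|\ge t+\ell$, the columns of $B$ at the free switches span $\F^t$, except with probability $2^{t-|z|}\le1/N$. Every $v$ then extends to a solution. If $|z|\le t-L-\ell$, these columns together with those of $C$ are linearly independent, except with probability $2^{|z|+L-t}\le1/N$. Then $v=0$ is forced.

Fewer than $L+2\ell$ weights remain, and each has probability at most $N^{-1/2}$ under uniform $z$. Some choice of $B,C$ thus fails on a fraction at most $(L+2\ell+1)/\sqrt N$, which is at most $\eta$ for a large enough $C_0$.
\end{proof}

Measuring the differences $y_u+y_w$ along the edges of a connected graph determines $y$ up to a global flip, and so creates a cat state with bit-flip errors. The next lemma chooses one of the two error patterns and signals it at many vertices. Choosing the pattern by a reference vertex would require many reads near that vertex, so we choose it by a majority.

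\begin{lemma}[Signaling the Frame of a Cat State]\label{lem:frame}
For $L\ge1$ and $\eta\in(0,1)$, there exist:
\begin{itemize}
\item a connected graph $\Gamma$ of degree at most $5$, with $L$ marked vertices;
\item a polynomial-time function $g:\F^{V(\Gamma)}\to\F$ with $g(y+\mathbf 1)=g(y)+1$;
\item a read-$4$ network on the edge differences $d_{uw}=y_u+y_w$,
\end{itemize}
such that the network signals $(y_u+g(y))_{u\text{ marked}}$ for all but a fraction $\eta$ of $y$. The graph and the network have size $\poly(L/\eta)$.
\end{lemma}

\begin{proof}
Take the network of Lemma~\ref{lem:threshold} with error $\eta/2$, odd $N$ and $t=(N+1)/2$, and make it sparse. Call its switches $u_l$ and its terminals $v_i$. The vertices of $\Gamma$ are its variables and equations. Join each equation to its variables, and add a path through all vertices to ensure connectivity. Mark $v_1,\dots,v_L$, and let $g(y)$ be the majority of $y_{u_1},\dots,y_{u_N}$.

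The new network has two variables $w^0,w^1$, without literals, for each old variable $w$. For each old equation $E$ and each old switch, impose
\begin{equation}\label{eq:cover}
\sum_{w\in E}w^{\,b+d_{Ew}}=0\quad(b=0,1),\qquad\qquad u_l^0=0 .
\end{equation}
Each term $w^{b+d_{Ew}}$ is the output of a selector, so each edge is read at most four times. The terminals are $v_1^0,\dots,v_L^0$.

For $\tau\in\F$, call the variables $w^{\tau+y_w}$ \emph{sheet} $\tau$. Setting $b=\tau+y_E$ in Eq.~\eqref{eq:cover} gives $\sum_{w\in E}w^{\tau+y_w}=0$. The system therefore splits into two independent copies of the old system, one on each sheet. On sheet $\tau$, the copy of $u_l$ is pinned exactly when $y_{u_l}+\tau=0$. That sheet thus receives the input $(y_{u_l}+\tau)_l$, whose majority is $g(y)+\tau$.

Except on a fraction $\eta$ of $y$, both sheets signal their majorities correctly. The terminal $v_i^0$ lies on sheet $y_{v_i}$. The terminals with $g(y)+y_{v_i}=1$ are then jointly unconstrained, and the others vanish.
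\end{proof}

\subsection{Heralded Trials}\label{sec:trial}

\begin{lemma}[A Trial with $n$ Heralds]\label{lem:trial}
Let $\ket\psi$ be prepared from $\ket+^{\otimes n}$ by at most $G$ gates from $\{H,T,CZ\}$, and let $\xi\in(0,1/4]$. There is $p_0\ge\exp(-\poly(n,G,\log(1/\xi)))$ with the following property. For every $\eta\in(0,1)$, there are a first stage of bounded degree with $n$ outputs, a herald $c(z)\in\{0,1\}^n$, and a bounded-read network such that:
\begin{enumerate}
\item[(i)] the network signals $c(z)$, except with probability $\eta$;
\item[(ii)] $\Pr[c=1^n]\ge p_0$ and $\Pr[c\notin\{0^n,1^n\}]\le\xi\Pr[c=1^n]$;
\item[(iii)] if $c(z)=1^n$, then $\ket{\chi_z}$ is within trace distance $\xi$ of $P\ket\psi$, for a Pauli operator $P$ computable from $z$ in polynomial time.
\end{enumerate}
The first stage and the network have size $\poly(n,2^G,1/\xi,1/\eta)$.
\end{lemma}

\begin{proof}
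\textbf{1. A postselected phase state with repeated outcomes.}
Let $h$ be the number of Hadamard gates and let $\omega=e^{i\pi/4}$. Give each wire a binary variable, and start a new variable after each Hadamard gate. Summing over paths gives
\[
\ket\psi=2^{-(n+h)/2}\sum_{x\in\F^{n+h}}\omega^{F(x)}\ket{x_{\rm out}},
\]
where $F$ is a sum of terms $x_u$ and $4x_ux_v$, and $x_{\rm out}$ lists the last variable of each wire. Call the other $h$ variables \emph{hidden}.

Replace each hidden variable $x_v$ by the parity of $n$ \emph{shares} $x_{v,1},\dots,x_{v,n}$. There are now $m=n+hn$ \emph{logical variables}. Let $\ket\Psi=2^{-m/2}\sum_x\omega^{F(x)}\ket x$ be the resulting state.

Flipping two shares of the same variable fixes $\ket\Psi$. When all shares are measured in the $X$ basis, their outcomes $\sigma_{v,i}$ therefore do not depend on $i$. Each assignment of the hidden variables has $2^{h(n-1)}$ sharings, so
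\begin{equation}\label{eq:post}
\bra+^{\otimes hn}\ket\Psi=2^{-h/2}\ket\psi .
\end{equation}

The parity of a list of bits is congruent to $e_1-2e_2+4e_3$ modulo $8$, where $e_j$ are their elementary symmetric polynomials. In a term $4x_ux_v$, each parity may be replaced by $e_1$. Hence $F$ is congruent modulo $8$ to a polynomial of degree at most three in the logical variables.

Let $R$ be the family of nonempty sets of at most three logical variables, let $r=|R|\le m^3$, and write $a\cdot x\in\{0,1\}$ for the parity on $a$. Expanding the polynomial in characters shows that, up to a global phase, $\ket\Psi$ is the case $\mu=(1,\dots,1)$ of
\begin{equation}\label{eq:psimu}
\ket{\Psi_\mu}=2^{-m/2}\sum_x\exp\Bigl(i\sum_{a\in R}\mu_a\theta_a(-1)^{a\cdot x}\Bigr)\ket x,
\qquad\theta_a\in[0,2\pi).
\end{equation}
Put $\gamma=\xi2^{-h/2}$ and $\delta=\gamma/(2\pi r)$. Call $\mu$ \emph{good} if $1<\mu_a\le1+\delta$ for all $a$. For good $\mu$, every phase in Eq.~\eqref{eq:psimu} changes by at most $\gamma$, so $\|\Psi_\mu-\Psi\|\le\gamma$.

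\textbf{2. The first stage.}
Let $N=\lceil\max\{(40/\delta)^2,\,C_0(4rn/\eta)^3\}\rceil$. For each logical variable $v$, take a graph $\Gamma_v$ from Lemma~\ref{lem:frame} with error $\eta/(2m)$ and with marked vertices indexed by $(a,l)\in R\times[N]$. Its vertices are variables $y^v_u$, and each edge gives an equation on its two endpoints.

For each $(a,l)$, add a variable $\rho_{a,l}$ with the rotation $\exp(i\theta_aZ/\sqrt N)$. Add an equation whose syndrome bit is
\[
e_{a,l}=\rho_{a,l}+\sum_{v\in a}y^v_{(a,l)} .
\]
The outputs are one vertex of $\Gamma_v$ for each variable $v$ in $x_{\rm out}$. The degree is at most $6$.

The rotations are diagonal, so the syndrome is distributed as that of a uniformly random assignment. In particular, the $e_{a,l}$ are independent fair bits, independent of the edge differences. The bits $f^v_u=y^v_u+g(y^v)$ are unchanged by a global flip of $y^v$, so the edge differences determine them. The assignments consistent with the syndrome are parametrized by $x\in\F^m$ as
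\begin{equation}\label{eq:param}
y^v_u=x_v+f^v_u,\qquad \rho_{a,l}=a\cdot x+b_{a,l},\qquad
b_{a,l}:=e_{a,l}+\sum_{v\in a}f^v_{(a,l)} .
\end{equation}
The $b_{a,l}$ are again independent fair bits. The amplitude of the assignment $x$ is $\braket{x|\Psi_\mu}$, with
\[
\mu_a=N^{-1/2}\sum_{l=1}^N(-1)^{b_{a,l}} .
\]

Let $\sigma_v$ be the parity of the $X$ outcomes on $\Gamma_v$ and on those $\rho_{a,l}$ with $v\in a$. By Eq.~\eqref{eq:param}, the unnormalized output state is
\[
\sum_x\braket{x|\Psi_\mu}(-1)^{\sigma\cdot x}\ket{x_{\rm out}+f_{\rm out}},
\]
times a factor whose modulus does not depend on the $X$ outcomes. The map from the $X$ outcomes to the share parities $(\sigma_{v,i})$ is linear and onto, so its fibers have equal size. Given the syndrome, these parities are therefore distributed as the outcomes of measuring the shares of $\ket{\Psi_\mu}$ in the $X$ basis. The output is the corresponding conditional state, multiplied by $P=X^{f_{\rm out}}Z^{\sigma_{\rm out}}$.

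\textbf{3. The herald.}
Set $c_i=1$ if $\mu$ is good and $\sigma_{v,i}=0$ for every hidden $v$.

By the Berry--Esseen theorem~\cite{shevtsova}, the distribution function of $\mu_a$ is within $1/(2\sqrt N)$ of the standard normal one. The normal density exceeds $1/20$ on $[1,2]$, so $\mu$ is good with probability at least $(\delta/20-N^{-1/2})^r\ge(\delta/40)^r$.

If $\mu$ is not good, then $c=0^n$. Fix a syndrome with good $\mu$. By Eq.~\eqref{eq:post}, the vector $\bra+^{\otimes hn}\ket{\Psi_\mu}$ is within $\gamma$ of $2^{-h/2}\ket\psi$. Hence $c=1^n$ has conditional probability at least $(1-\xi)^22^{-h}$. The sine of the angle between these two vectors is at most $\gamma2^{h/2}=\xi$, which proves (iii).

A herald outside $\{0^n,1^n\}$ requires two shares of one variable to have different outcomes. This event has probability zero in $\ket\Psi$, and so at most $\gamma^2=\xi^22^{-h}$ in $\ket{\Psi_\mu}$. Since $\xi\le(1-\xi)^2$, part (ii) holds with $p_0=2^{-h-1}(\delta/40)^r$.

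\textbf{4. The network.}
We compose four levels using Lemma~\ref{lem:calculus}(c).
\begin{itemize}
\item Signal the marked $f^v_{(a,l)}$ by Lemma~\ref{lem:frame}. Signal the $e_{a,l}$ and the $X$ outcomes directly.
\item Signal the parities $b_{a,l}$ and $\sigma_{v,i}$. Each bit of the previous level enters at most three of them, because $|a|\le3$.
\item The condition $1<\mu_a\le1+\delta$ says that the weight of $(b_{a,l})_l$ lies between two thresholds. Signal $n$ copies of each threshold by Lemma~\ref{lem:threshold}, with error $\eta/(4r)$. Pass on the $\sigma_{v,i}$.
\item Signal the conjunction $c_i$ from the $i$th copy of each threshold and from the $\sigma_{v,i}$.
\end{itemize}
Each level reads each bit of the previous level a bounded number of times. The failure probability is at most $m\cdot\eta/(2m)+2r\cdot\eta/(4r)=\eta$, which proves (i).
\end{proof}

\subsection{Realization as a Projected Ensemble}\label{sec:lattice}

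\begin{lemma}[Lattice Realization]\label{lem:lattice}
For every $\Delta$ there is $\kappa$ with the following property. Every two-stage protocol of degree $\Delta$ has a shallow generator of site size $\kappa$, with polynomially many sites, in which $M$ consists of the outgoing terminals. The outcome $z_A$ determines a string $z$ distributed as the first-stage record. Whenever $\gS(z)$ is the graph of a linear map $\Lambda$ from incoming to outgoing values,
\begin{equation}\label{eq:kraus}
\ket{\phi(z_A)}\ \propto\ \sum_x(-1)^{\beta\cdot x}\braket{x|\chi_z}\,\ket{\Lambda x+\alpha}.
\end{equation}
The strings $z,\alpha,\beta$ are computable from $z_A$ in polynomial time.
\end{lemma}

The proof is in Appendix~\ref{app:lattice}. A pinned switch is measured in the $Z$ basis and a free switch in the $X$ basis. Bounded reads allow every switch to sit on the same site as the outcome that controls it, so this choice of basis becomes part of a fixed on-site unitary.

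\section{Polynomial-Size Generators for IQP States}

The exponential cost in $G$ in Theorem~\ref{thm:main} comes from the rarity of successful trials. For IQP states of degree three, the signaled frames can be used to repair a single trial.

\begin{theorem}[IQP States in One Round]\label{thm:iqp}
There is an absolute constant $\kappa$ with the following property. Let $\ket\psi=D\ket+^{\otimes n}$, where $D$ is any product of $T$, controlled-$S$ and $CCZ$ gates, and let $\varepsilon\in(0,1)$. Some shallow generator of site size $\kappa$, with $\poly(n,1/\varepsilon)$ sites and a polynomial-time decoder, yields exactly $\ket\psi$ with probability at least $1-\varepsilon$.
\end{theorem}

\begin{proof}
For bits $x,y,w$ we have
\[
2xy=x+y-(x\oplus y),\qquad
4xyw=x+y+w-(x\oplus y)-(x\oplus w)-(y\oplus w)+(x\oplus y\oplus w).
\]
Hence $D\ket x=\prod_{a\in R}\omega^{a\cdot x}\ket x$ for a list $R$ of at most $7n^3$ sets of size at most three, with repetitions allowed.

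Use the first stage of Lemma~\ref{lem:trial} with $n$ logical variables and graphs of error $\varepsilon/n$. Take a single variable $\rho_a$ for each $a\in R$, apply $T$ to it, and keep it as an additional output. As in Eq.~\eqref{eq:param}, $\rho_a=(a\cdot x)\oplus b_a$, and a bounded-read network signals all $b_a$ except with probability $\varepsilon$.

Let the outgoing terminals be copies of the $n$ output vertices, together with variables $b_a\rho_a$ formed by selectors. Apply Lemma~\ref{lem:lattice}. On the site of each variable $b_a\rho_a$, also apply $\mathrm{diag}(1,-i)$ and measure that qubit in the $X$ basis.

By Eq.~\eqref{eq:kraus}, this qubit holds $b_a\rho_a\oplus\alpha_a$. Up to a constant and a known sign linear in $x$, the entry $a$ therefore contributes the phase $\omega^{\rho_a-2b_a\rho_a}$. This equals $\omega^{a\cdot x}$ if $b_a=0$ and $\omega^{a\cdot x-1}$ if $b_a=1$. All other measurements contribute known linear signs and a known shift of $x$. The remaining $n$ qubits thus hold $\ket\psi$ up to a known Pauli operator.
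\end{proof}

If the outputs are then measured in the $X$ basis, the Pauli operator only shifts the result by a known string. Every IQP circuit $H^{\otimes n}DH^{\otimes n}$ of this kind can therefore be sampled to total variation error $\varepsilon$ by one run of a polynomial-size, constant-depth planar circuit, followed by polynomial-time classical processing.

\section{Conclusion}

We have shown that, with enough ancillas, projected ensembles of constant-depth planar circuits approximate every distribution of pure states up to a Pauli frame. Consequently, shallowness alone does not restrict the statistics of continuous Pauli-invariant quantities, such as entanglement entropies, that an MPE can approximate. Any separation between one and several measurement rounds for approximate state preparation must restrict the ancillas, the layout or the feedback. Applying Theorem~\ref{thm:main}(a) to purifications and discarding the purifying qubits also gives universality for distributions of mixed states.

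\textbf{Limitations and Future Work.} The construction assumes noiseless gates, chooses the positions of the output qubits, and uses a decoder that reads the whole outcome. We have not optimized $\kappa$. Doubly exponential width is necessary for general distributions, but Proposition~\ref{prop:limits}(c) says nothing about a single target state. We do not know whether $2^{O(n)}$ qubits suffice for every state in one round, or whether the error can be made exactly zero. Our results concern state preparation and do not implement unitaries on unknown inputs.

\appendix

\section{Proof of Lemma~\ref{lem:lattice}}\label{app:lattice}

\subsection*{Step 1: The action of a switch network}

Make the network sparse. Its incoming terminals hold $\ket{\chi_z}$, and we start all its other variables in $\ket+$. Measure the system. Then measure the pinned switches in the $Z$ basis, and all remaining variables except the outgoing ones in the $X$ basis. Up to a scalar, an outcome acts on the incoming qubits as
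\begin{equation}\label{eq:sum}
\sum_w(-1)^{s\cdot w}\ket{w_{\rm out}}\bra{w_{\rm in}} .
\end{equation}
Here $s$ lists the $X$ outcomes, and $w$ runs over the assignments consistent with the syndrome and the $Z$ outcomes. Known additional $Z$ gates on any variables only change $s$, so we allow $s$ to be arbitrary.

For an outcome that occurs, the consistent assignments form a coset $w^*+U$, where $U$ is the solution space of the homogeneous system with its switches pinned. Suppose that $\gS(z)$ is the graph of $\Lambda$. Then $u\mapsto u_{\rm in}$ maps $U$ onto all incoming values, and $u_{\rm out}=\Lambda u_{\rm in}$.

The sum~\eqref{eq:sum} vanishes unless $s$ is orthogonal to the kernel of this map. In that case $s\cdot u=\beta\cdot u_{\rm in}$ on $U$ for some $\beta$. Substituting $x=w^*_{\rm in}+u_{\rm in}$ gives Eq.~\eqref{eq:kraus} with $\alpha=w^*_{\rm out}+\Lambda w^*_{\rm in}$. Gaussian elimination finds $w^*$, $\alpha$ and $\beta$. This argument applies to any network with the same space $\gS(z)$.

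\subsection*{Step 2: Measuring equations on the lattice}

Give each variable and each equation of both stages its own diagonal site $(j,j)$. To connect $(i,i)$ to $(j,j)$, use the path along row $i$ and then along column $j$.

Whenever a variable $w$ occurs in an equation $E$, copy $w$ to a fresh qubit with a CNOT gate. Teleport the copy along the path to $E$, using one Bell pair per lattice edge and applying no corrections. It arrives with a Pauli error whose two exponents are parities of the Bell outcomes along the path. At the site of $E$, measure the product of $Z$ on the arriving copies, and then measure each copy in the $X$ basis.

This measures $E$, and its syndrome bit is the reported value plus the $X$ exponents of the errors. It also applies $Z$ to $w$, with exponent equal to the $X$ outcome of the copy plus the $Z$ exponent of its error. On a measured first-stage variable, this gate flips the $X$ outcome. On every other variable, it is covered by Step~1.

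Call the physical first-stage outcomes \emph{raw bits}. We have shown that the first stage is reproduced exactly, up to known $Z$ gates on its outputs. Each bit of its record $z$ is a parity of raw bits. These lie at the site of the corresponding variable or equation, and on the at most $\Delta$ first-stage paths ending there.

\subsection*{Step 3: Bringing the switches to the raw bits}

Replace each switch labeled by a literal of $z_j$ with its own two-rail parity network from Lemma~\ref{lem:calculus}(b), reading the raw bits that make up $z_j$. This does not change $\gS(z)$.

Lay the rails along a walk that runs out and back along each path containing these raw bits, and then follows the connecting path to the site of the old switch. Place two rail variables at every step of the walk, joined to the previous pair by equalities. Place the two selectors for a raw bit on the site where that bit is produced, at the first visit.

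The new equations involve one site or two adjacent sites, and we measure them as in Step~2. Every switch now sits on the same site as its controlling bit.

\subsection*{Step 4: Site size and removal of adaptivity}

Row $j$ and column $j$ carry only segments of paths that have $(j,j)$ as an endpoint. There are $O(\Delta)$ such paths, and $O(\Delta)$ pairs of rails run along each, since the network is read-$\Delta$. Every site therefore uses a number of qubits and operations bounded in terms of $\Delta$. The number of sites is quadratic in the size of the sparse protocol.

Once the Bell pairs are in place, every operation acts within one site and depends only on earlier outcomes at that site. Store each outcome coherently in a fresh qubit, and replace classical control by quantum control. Rotate each individually measured qubit so that its measurement basis becomes the computational basis. The operations at site $j$ then become one unitary $U_j$, followed by a computational-basis measurement of all its qubits outside $M$. This is a shallow generator. \qed

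\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

(a) If $n>5\kappa$, two output qubits lie on distinct, nonadjacent sites. These sites share no Bell pair, so the two qubits give independent $Z$ outcomes in the average state of the MPE. Suppose their joint law is within $\tau$, in total variation, of the uniform law on $\{00,11\}$. Each marginal is then within $\tau$ of uniform, so the joint law is within $2\tau$ of the uniform law on $\{0,1\}^2$. Hence $3\tau\ge1/2$, and $W_1\ge1/6$.

(b) For large $n$, there is a state in which every set of at most $2\kappa$ qubits is maximally mixed. For example, a union bound shows that a random graph state has no nontrivial stabilizer of weight at most $2\kappa$ with high probability.

Some cut of the chain has $k$ output qubits on its left, with $\kappa<k\le2\kappa$. The generator has Schmidt rank at most $2^\kappa$ across this cut, and so does every decoded state. The target has $2^k$ equal Schmidt coefficients. Their squared overlap is therefore at most $2^{\kappa-k}\le1/2$.

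(c) A trace-distance ball of radius $1/2$ has Haar measure $4^{-(2^n-1)}$, and a Pauli orbit has at most $4^n$ states. A greedy choice gives $B\ge4^{2^n-1-n}$ orbits at mutual distance at least $1/2$. Arrange them in $\lfloor B/2\rfloor$ pairs, and take a binary code of this length with relative distance $1/4$ and $2^{\Omega(B)}$ words. Each word picks one orbit from every pair, and we mix the uniform distributions on the picked orbits equally. This gives $2^{\Omega(B)}$ Pauli-invariant targets at mutual $W_1$ distance at least $1/8$.

If a decoded ensemble is within $1/32$ of one of these targets, so is the twirl of its MPE. Next, two generators at norm distance $\gamma$ have MPEs within $W_1$ distance $2\gamma$. To see this, couple equal outcomes as often as possible. The unmatched mass is at most $\gamma$. The matched mass costs at most $\gamma$, because
\[
\min(p,p')\,d(\phi,\phi')\le\tfrac12\|p\phi-p'\phi'\|_1
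\]
for pure density matrices $\phi,\phi'$, and measurement contracts the trace distance.

The generators with at most $n_s$ sites have a $1/100$-net of size $2^{O(n_s\log n_s)}$. It is obtained by listing the layouts and approximating each on-site unitary to accuracy $1/(100n_s)$. Since $2(1/32+1/50)<1/8$, distinct targets need distinct net points. Hence $n_s\log n_s=\Omega(B)$ for some target. \qed

\end{document}
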